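# Upper bounds on the robust standard error in propensity score weighted Cox regression with multiple treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal hazard ratios from a propensity score weighted Cox model are usually reported with a robust sandwich standard error, which analysts expect to become large when a few extreme weights control the estimate. In this paper, we ask how large it can be. With two treatments and no censoring before the last event, we prove that the robust standard error of the log hazard ratio is less than 2 for every data set and every choice of weights, and that this constant is best possible. With $J+1$ treatments, the largest possible value is of exact order $J$. Under general censoring, we give two explicit bounds, one of which does not depend on $J$. The results require neither proportional hazards nor a large sample, and they extend to the sandwich estimator that accounts for estimated propensity scores. The estimate itself has no such bound, so one heavily weighted patient can produce an arbitrarily small p-value. The proofs also bound the effect of errors in the weights, sharply in the case of two treatments. We illustrate the results with a published comparison of three anti-obesity medications.

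**Keywords: extreme weights, hazard ratio, infinitesimal jackknife, multiple treatments, propensity score, sandwich variance**

## 1 Introduction

A standard way to compare treatments on a survival outcome in observational data is to weight the sample by propensity scores and fit a Cox model that contains only the treatment indicators. Zhao, Yang and Li [1] developed this method for multiple and factorial treatments and derived its sandwich variance estimator. Their application contains a puzzling result. In a cohort of 94,313 patients, one patient had an estimated propensity of $10^{-7}$, and inverse probability weighting (IPW) returned hazard ratios of 54.82 and 44.05, against 1.47 and 1.26 after trimming. The authors rightly set the untrimmed estimates aside. Yet both are highly significant, and their confidence intervals exclude the trimmed estimates. The two intervals also imply nearly the same standard error, just below 1. This leads to the question we study: how large can the robust standard error of a weighted Cox model be?

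The robust variance is due to Lin and Wei [2] and, with weights, to Binder [3]. Shu et al. [4] incorporated the estimation of inverse probability weights, and Morita et al. [5] compared the two versions under other weighting schemes. Xu et al. [6] developed calibrated alternatives. These results are asymptotic. The finite-sample literature concerns the bias of sandwich estimators. Chesher and Jewitt [7] related it to leverage in linear regression, and corrections exist for general estimating equations [8] and marginal Cox models [9]. Kuchibhotla [10] gave deterministic inequalities for the estimation and linearization errors of the Cox estimator. We are not aware of a bound on its robust standard error that holds over all weights. For the log ratio of two weighted risks, a bound of 2 is immediate from the explicit formula. The Cox estimator has no such formula, and its risk sets change over time. Indeed, without a restriction on censoring no bound exists.

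In this paper, we answer the question in three parts. First, we bound the robust standard error for any number of treatments, and show that for a given number of treatments only unequal censoring can make it arbitrarily large (Section 2.2). Second, we find the best constant for two treatments, together with the exact worst-case effect of errors in the weights (Section 2.3). Third, we treat estimated weights and show that one extreme weight drives the Wald statistic to infinity (Section 2.4). Section 3 gives examples that establish sharpness, and Section 4 returns to the application. The main proofs are in the appendices.

## 2 Robust standard error of the weighted hazard ratio estimator

### 2.1 Weighted marginal Cox estimator and its derivatives

Unit $i=1,\dots,n$ has an observed time $U_i$, an event indicator $\delta_i$, a treatment group $Z_i\in\{0,\dots,J\}$ and a weight $w_i>0$. All of these are treated as fixed numbers. Let $t_1<\dots<t_K$ be the distinct event times. Denote the weight at risk and the weight of events in group $z$ at $t_k$ by

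$$
Y_{zk}=\sum_{i:Z_i=z}w_i\mathbf 1\{U_i\ge t_k\},\qquad d_{zk}=\sum_{i:Z_i=z}w_i\delta_i\mathbf 1\{U_i=t_k\},
$$

and let $d_k=\sum_z d_{zk}$. For log hazard ratios $\tau_z$, with $\tau_0=0$, put

$$
r_z=e^{\tau_z},\qquad R_k=\sum_z r_zY_{zk},\qquad p_{zk}=r_zY_{zk}/R_k,\qquad \lambda_k=d_k/R_k .
$$

The weighted partial likelihood estimator $\hat\tau$ of [1], which handles ties by Breslow's method, solves

$$
\sum_k d_{zk}=\sum_k d_kp_{zk},\qquad z=0,\dots,J. \tag{1}
$$

We assume throughout the connectivity condition familiar from ranking models [11]:

**(C)** For every nonempty proper subset $A$ of the groups, some event in $A$ occurs while a unit outside $A$ is at risk.

Condition (C) does not involve the weights, and it ensures that (1) has a unique solution. The quantities $r_z$, $R_k$, $p_{zk}$ and $\lambda_k$ are evaluated at that solution.

Let $\mathbf D_i=(\mathbf 1\{Z_i=1\},\dots,\mathbf 1\{Z_i=J\})'$ and $\mathbf p_k=(p_{1k},\dots,p_{Jk})'$. Define

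$$
m_{ik}=w_i\big[\delta_i\mathbf 1\{U_i=t_k\}-\mathbf 1\{U_i\ge t_k\}r_{Z_i}\lambda_k\big],
$$

$$
\Psi_i=\sum_k(\mathbf D_i-\mathbf p_k)m_{ik},\qquad \mathcal I=\sum_k d_k\{\operatorname{diag}(\mathbf p_k)-\mathbf p_k\mathbf p_k'\}.
$$

The robust variance [2, 3] is $\mathcal I^{-1}(\sum_i\Psi_i\Psi_i')\mathcal I^{-1}$, and we write $\hat\sigma_z^2$ for its $z$th diagonal entry. The residual $\Psi_i$ is the derivative of the score with respect to $\log w_i$. This gives the well-known infinitesimal jackknife representation [12, 13, 14]

$$
\hat\sigma_z^2=\sum_i g_{zi}^2,\qquad g_{zi}=(\mathcal I^{-1}\Psi_i)_z=\frac{\partial\hat\tau_z}{\partial\log w_i}. \tag{2}
$$

We also study $L_z=\sum_i|g_{zi}|$, the total sensitivity of the estimate to relative changes in the weights.

### 2.2 Upper bounds for multiple treatments

We use two summaries of the data, neither of which requires fitting the model. The first measures the imbalance in censoring. Let

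$$
G_{z1}=1,\qquad G_{z,k+1}=G_{zk}\,\frac{Y_{z,k+1}}{Y_{zk}-d_{zk}},
$$

with $0/0=1$. This is the weighted Kaplan–Meier curve for censoring in group $z$, started at $t_1$. The second measures how much the composition of the risk set changes over time. Define

$$
\kappa=\max_{z,z',k}\frac{G_{zk}}{G_{z'k}},\qquad \Delta=\max_{z,z',k,l}\frac{Y_{zk}Y_{z'l}}{Y_{zl}Y_{z'k}} .
$$

Set $\kappa=\infty$ if some $G_{zk}=0$, and $\Delta=\infty$ if some $Y_{zk}=0$.

We say that follow-up is *complete* if no unit is censored before $t_K$, as when all units are followed to a common horizon. Complete follow-up implies $\kappa=1$ for all weights.

**Theorem 1.** *Under (C), the following hold for all positive weights and each $z=1,\dots,J$.*

*(a) $\hat\sigma_z\le 6\kappa J$ and $L_z\le 10\kappa J$.*

*(b) $\hat\sigma_z\le 1+\sqrt\Delta$ and $L_z\le 2(1+\sqrt\Delta)$.*

Part (a) allows the groups to be depleted by events in any order and to any extent. Together with the example in Section 3.2, it shows that under complete follow-up the supremum of $\hat\sigma_z$ over all data sets and weights lies between $\sqrt{J(J+1)}$ and $6J$.

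Part (b) is the more useful bound when most units remain at risk. If every group retains at $t_K$ at least 90% of its weight at risk at $t_1$, then $\Delta\le 1/0.9$ and $\hat\sigma_z<2.06$, for any number of treatments.

The reference group is arbitrary, so the theorem covers all pairwise comparisons. The interaction in a two-way factorial design is a difference of two such comparisons and obeys twice the bounds.

### 2.3 A special case: two treatments

With two treatments and complete follow-up, we can determine the best constants.

**Theorem 2.** *Suppose that $J=1$, follow-up is complete, and (C) holds. Then, for all positive weights,*

$$
\hat\sigma_1<2\qquad\text{and}\qquad L_1\le 4 .
$$

*Neither constant can be reduced.*

Since $\exp(1.96\times2)<50.5$, an estimated hazard ratio above 50.5 or below $1/50.5$ is always significant at the 5% level in this setting. This is so whether the study has four patients or four million.

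Integrating (2) along a line segment in the log weights turns the bounds on $L_z$ into global statements.

**Corollary 1.** *Suppose that follow-up is complete and (C) holds. If two sets of weights satisfy $\Gamma^{-1}\le w_i^*/w_i\le\Gamma$ for all $i$, then the corresponding hazard ratio estimates differ by a factor of at most $\Gamma^{10J}$. For two treatments, they differ by a factor of at most $\Gamma^4$.*

The exponent 4 and the linear growth in $J$ cannot be improved (Section 3). The corollary applies to weight truncation and to misspecified propensity scores. It also applies to IPW under Tan's sensitivity model for unmeasured confounding [15], in which the treatment odds are wrong by a factor of at most $\Gamma$. The hazard ratio bound of Ding and VanderWeele [16] uses different sensitivity parameters and a rare-outcome approximation, whereas Corollary 1 involves no approximation.

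### 2.4 Estimated weights and extreme weights

Now let $w_i=w_i(\hat\gamma)$, where $\hat\gamma$ is the maximum likelihood estimator in a multinomial logistic propensity score model. Denote its score contributions by $\pi_i$ and its information matrix, assumed nonsingular, by $\mathcal H$. Let $\hat\sigma_z^{\rm st}$ be the standard error obtained by stacking the two sets of estimating equations, as in Theorem 1 of [1]. Put $\dot\ell_j=\partial\log w_j/\partial\gamma$ and

$$
\nu^2=\max_j\ \dot\ell_j'\,\mathcal H^{-1}\Big(\sum_i\pi_i\pi_i'\Big)\mathcal H^{-1}\dot\ell_j .
$$

Thus $\nu$ is the largest robust standard error of a fitted log weight.

**Proposition 1.** *Under (C), $|\hat\sigma_z^{\rm st}-\hat\sigma_z|\le\nu L_z$. For IPW, $\hat\sigma_z^{\rm st}\le\hat\sigma_z$ whenever $2\mathcal H-\sum_i\pi_i\pi_i'$ is positive semidefinite.*

In the setting of Theorem 2, for example, $\hat\sigma_1^{\rm st}<2+4\nu$ for any smooth weighting scheme, including overlap weighting. The condition for IPW can be checked from the propensity score fit. By the information equality, it holds with probability tending to one under a correct and regular propensity score model.

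The estimate, in contrast, can be made arbitrarily large by a single weight.

**Proposition 2.** *Take any data set that satisfies (C), with any pattern of censoring. Add to group 0 a unit of weight $W$ that has no event and is at risk at $t_K$. As $W\to\infty$, for each $z\ge1$, both $\hat\tau_z-\log W$ and $\hat\sigma_z$ converge to finite limits, and the contribution of the added unit to $\hat\sigma_z^2$ tends to 1. In particular, $\hat\tau_z/\hat\sigma_z\to\infty$.*

To see the consequence for testing, fix the treatments and all weights but one, and draw the outcomes with no treatment effect. Let the remaining weight, in the reference group, tend to infinity. By Fatou's lemma, the lower limit of the rejection probability is at least the probability that this unit stays event-free through the last event and the other units satisfy (C). For a rare outcome in a large, fully followed cohort, that probability is close to one.

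## 3 Examples

We examine the sharpness of the bounds in two settings that can be solved exactly.

### 3.1 Setting 1: Two treatments

Fix $\rho\ge1$. A unit of weight $\epsilon$ in group 1 has an event at time 1, and a unit of weight $\epsilon$ in group 0 has an event at time 3. Each group also has a unit of weight 1 that is censored at time 4. If $\rho>1$, group 0 has a further unit of weight $\rho-1$ that is censored at time 2.

Equation (1) reads $1-p_{11}=p_{12}$, and its solution is $r_1=\sqrt{\rho+\epsilon}$. The information is $2\epsilon p_{12}(1-p_{12})$. As $\epsilon\to0$, we have $\Delta\to\rho$ and $p_{12}\to\sqrt\rho/(1+\sqrt\rho)$. By (2), the derivatives for the two units with events tend to $\pm(1+\sqrt\rho)/2$. Hence

$$
\liminf_{\epsilon\to0}\hat\sigma_1\ge(1+\sqrt\rho)/\sqrt2 .
$$

So Theorem 1(b) is sharp up to a factor of $\sqrt2$, and no bound holds uniformly over censoring patterns.

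When $\rho=1$, follow-up is complete and the four derivatives tend to $1,-1,1,-1$. Thus $\hat\sigma_1\to2$ and $L_1\to4$, which proves the last claim of Theorem 2. In this limit the estimate is the ratio of the two event weights divided by the ratio of the two censored weights. The factor $\Gamma^4$ in Corollary 1 is therefore approached for every $\Gamma$.

### 3.2 Setting 2: Multiple treatments

Give each group $j=0,\dots,J$ one unit of weight $w_j$ with observed time $j+2$. This time is an event for $j<J$ and is censored for $j=J$. Add to group $J$ a unit of weight $\epsilon$ with an event at time 1. Follow-up is complete and (C) holds.

Put $T_j=\sum_{l\ge j}r_lw_l$. Summing (1) over the groups below $j$ gives the equivalent system

$$
\sum_{l<j}w_l\frac{T_j}{T_l}=\epsilon\,\frac{T_0-T_j}{T_0+\epsilon r_J},\qquad j=1,\dots,J .
$$

Substitute $r_jw_j=\epsilon\,\xi_j\,r_{j-1}w_{j-1}$ and divide by $\epsilon$. The resulting system is smooth at $\epsilon=0$, where it reduces to $w_{j-1}\xi_j=1$. The implicit function theorem yields

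$$
\hat\tau_J=J\log\epsilon-\sum_{j=1}^J\log w_j+f(\epsilon,w),
$$

where $f$ is smooth and $f(0,w)=0$. Therefore $\hat\sigma_J\to\sqrt{J(J+1)}$ and $L_J\to2J$ as $\epsilon\to0$. In particular, the constant 2 already fails for three treatments.

## 4 Application: Anti-obesity medications and heart failure

Zhao et al. [1] compared naltrexone-bupropion (NB) and phentermine-topiramate (PT) with GLP-1 receptor agonists. The patient with propensity $10^{-7}$ belongs to the GLP-1 group, which is the reference. We have only the published summaries, which do not give this patient's outcome or specify the variance estimator behind the intervals. The calculation below is therefore an approximate consistency check.

When all events are tied, the estimator is exactly a ratio of weighted risks. Adding an event-free unit that holds a share $s$ of the reference group's weight then multiplies every hazard ratio by $1/(1-s)$. The derivative (2) for that unit equals $s$. Taking the trimmed analysis as a stand-in for the analysis without the unit suggests

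$$
s\approx1-\frac{\text{HR}_{\rm trimmed}}{\text{HR}_{\rm untrimmed}},\qquad \hat\sigma^2\approx s^2+\hat\sigma^2_{\rm trimmed}.
$$

**Table 1.** Standard errors (SE) of the untrimmed IPW log hazard ratios. Reported SEs are recovered from the 95% confidence intervals in [1].

| Treatment | Trimmed HR (CI) | Untrimmed HR (CI) | $s$ | Predicted SE | Reported SE |
|---|---|---|---|---|---|
| NB | 1.47 (1.29–1.68) | 54.82 (8.11–370.38) | 0.973 | 0.976 | 0.975 |
| PT | 1.26 (1.06–1.50) | 44.05 (6.50–298.51) | 0.971 | 0.975 | 0.976 |

The predictions do not use the untrimmed intervals, and they match the reported values to about 0.001. The published numbers are thus what one would expect if a single event-free patient held 97% of the GLP-1 weight. In the regime of Proposition 2, a tenfold increase of that weight would multiply both hazard ratios by about ten and leave the standard errors near 1.

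## 5 Discussion

This paper showed that the robust standard error of a weighted marginal Cox model has a ceiling that depends only on the number of treatments and the imbalance in censoring. The ceiling does not conflict with the consistency of the sandwich estimator [1, 4], which concerns samples in which each unit has negligible influence. It does mean that a confidence interval cannot be relied on to reveal that a sample is not of that kind.

Two diagnostics follow. Analysts can report $\max_i g_{zi}^2/\hat\sigma_z^2$, the share of the variance due to one unit. They can also refit the model without that unit. In Proposition 2, the deletion changes the estimate by $\log W+O(1)$, so the delete-one jackknife registers a change that the infinitesimal jackknife caps near 1.

Our results concern treatment indicators, time-fixed weights, Breslow's method for ties and no delayed entry. We have not determined the best constant for three or more treatments, or the best dependence on $\kappa$. The linear growth in $J$ in Corollary 1 resembles O'Cinneide's entrywise perturbation bound for Markov chains [17]. Here, however, the analogues of the transition rates depend on the unknown solution, and Section 3.1 shows that the bound fails without a condition on follow-up.

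## Appendix A. Proof of Theorem 1

We use two classical devices: reading a graph Laplacian as an electrical network [18], and bounding the contraction of a stochastic matrix by its cross ratios [19]. The facts we need about both are proved below.

### A.1 Setup and notation

The log partial likelihood $\sum_{z,k}d_{zk}\log(r_z/R_k)$ is concave in $\tau$, and each of its terms is bounded above. Given a nonconstant direction in $\mathbb R^{J+1}$, apply (C) to the set of groups on which the direction is smallest. This shows that one term tends to $-\infty$ along that direction, and that the second derivative in that direction is negative. Hence $\hat\tau$ exists, is unique and is smooth in the weights, and $\mathcal I$ is positive definite.

Fix $z$ and write $g=(g_{zi})_{i\le n}$. Let $(\alpha_1,\dots,\alpha_J)$ be the $z$th row of $\mathcal I^{-1}$, let $\alpha_0=0$, and put $v_k=\sum_ap_{ak}\alpha_a$. Then

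$$
g_i=\sum_k(\alpha_{Z_i}-v_k)m_{ik},\qquad \sum_kd_kp_{ak}(\alpha_a-v_k)=c_a\quad(a=0,\dots,J), \tag{3}
$$

where $c_a=\mathbf 1\{a=z\}-\mathbf 1\{a=0\}$. The equation for $a=0$ holds because the left sides sum to zero. Adding a constant to $\alpha$ leaves (3) unchanged.

Consider a split of the groups into nonempty sets $A$ and $B$. Write $d_{Ak}=\sum_{a\in A}d_{ak}$ and $R_{Ak}=\sum_{a\in A}r_aY_{ak}$, and likewise for $B$. Let $p_k=R_{Ak}/R_k$ and $q_k=1-p_k$. Define

$$
D=\sum_kd_{Ak}q_k=\sum_kd_{Bk}p_k,\qquad I=\sum_kd_kp_kq_k .
$$

The two expressions for $D$ agree by (1), and $D,I>0$ by (C). The score residual of the split is

$$
\Psi_i^A=\sum_k(\mathbf 1\{Z_i\in A\}-p_k)m_{ik}.
$$

For a unit in $B$, we have $\Psi^A_i=-(E_i-C_i)$, where

$$
E_i=w_i\delta_i\sum_kp_k\mathbf 1\{U_i=t_k\},\qquad C_i=w_ir_{Z_i}\sum_{k:\,t_k\le U_i}p_k\lambda_k . \tag{4}
$$

For a unit in $A$, we have $\Psi_i^A=E_i-C_i$, with $q_k$ in place of $p_k$ in (4). On each side of the split, the $E_i$ sum to $D$ and the $C_i$ sum to $I$. All of them are nonnegative, so

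$$
\|\Psi^A\|_2^2\le2(D^2+I^2),\qquad\|\Psi^A\|_1\le2(D+I). \tag{5}
$$

The proof of part (a) has three steps. We first bound the cumulative residual of each group. We then deduce that $D\le4\kappa I$ for every split. Finally, we write $g$ as a combination of the residuals of $J$ splits.

### A.2 Key inequalities for a split of the groups

Assume $\kappa<\infty$. Put $\tilde Y_{ak}=Y_{ak}/G_{ak}$ and $\tilde d_{ak}=d_{ak}/G_{ak}$. The definition of $G_{ak}$ gives

$$
\tilde Y_{a,k+1}=\tilde Y_{ak}-\tilde d_{ak},
$$

and we use this identity to define $\tilde Y_{a,K+1}\ge0$. Both $\tilde Y_{ak}$ and $G_{ak}$ are nonincreasing in $k$. Let

$$
M_{ak}=\sum_{l\le k}(d_{al}-r_aY_{al}\lambda_l),\qquad G_k=\max_aG_{ak},\qquad\Lambda_k=\sum_{l\le k}G_l\lambda_l .
$$

**Lemma 1** (Cumulative residuals). *For every group $a$ and every $k\le K$, we have $-M_{ak}\le\Lambda_k\,r_a\tilde Y_{a,k+1}$.*

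*Proof.* Let $\Lambda_{ak}=\sum_{l\le k}G_{al}\lambda_l$, which is at most $\Lambda_k$. Substitute $Y_{al}=G_{al}(\tilde Y_{a,k+1}+\sum_{j=l}^k\tilde d_{aj})$ into $M_{ak}$ and exchange the order of summation. This gives

$$
M_{ak}+r_a\Lambda_{ak}\tilde Y_{a,k+1}=\sum_{j\le k}\tilde d_{aj}(G_{aj}-r_a\Lambda_{aj}).
$$

The factor $G_{aj}-r_a\Lambda_{aj}$ is nonincreasing in $j$, so the partial sums on the right, starting from zero, first rise and then fall. The last partial sum is nonnegative, because $M_{aK}=0$ by (1). Hence all of them are nonnegative. ∎

**Lemma 2** (Information across a split). *For every split, $D\le4\kappa I$.*

*Proof.* Let $\tilde R_{Ak}=\sum_{a\in A}r_a\tilde Y_{ak}$, define $\tilde R_{Bk}$ likewise, and put

$$
\tilde p_k=\frac{\tilde R_{Ak}}{\tilde R_{Ak}+\tilde R_{Bk}},\qquad H_k=\frac{\tilde R_{Ak}\tilde R_{Bk}}{\tilde R_{Ak}+\tilde R_{Bk}} .
$$

The function $xy/(x+y)$ is homogeneous of degree one and nondecreasing in each argument. In particular, $H_k$ is nonincreasing. We have $G_k\tilde R_{Ak}/\kappa\le R_{Ak}\le G_k\tilde R_{Ak}$, and the same for $B$. Therefore

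$$
\tilde p_k\le\kappa p_k,\qquad1-\tilde p_k\le\kappa q_k,\qquad G_k\lambda_kH_k\le\kappa\,d_kp_kq_k . \tag{6}
$$

Let $M_k=\sum_{a\in A}M_{ak}=-\sum_{a\in B}M_{ak}$. Then $M_0=M_K=0$ and $M_k-M_{k-1}=d_{Ak}q_k-d_{Bk}p_k$. Lemma 1 gives

$$
-\Lambda_k\tilde R_{A,k+1}\le M_k\le\Lambda_k\tilde R_{B,k+1}. \tag{7}
$$

Define

$$
F(u)=\int_0^u\min\Big\{\frac s{1-s},\frac{1-s}s\Big\}\,ds,\qquad 0\le u\le 1 .
$$

Then $F(u)+F(1-u)=F(1)=2\log2-1$. For $u\ge1/2$,

$$
F(u)=\log(4u)-u\le(4/e-1)u\le u/2 .
$$

Since $F$ is convex on $[0,1/2]$, the bound $F(u)\le u/2$ holds on all of $[0,1]$. Summation by parts yields

$$
F(1)D=\sum_k\big\{d_{Ak}q_kF(\tilde p_k)+d_{Bk}p_kF(1-\tilde p_k)\big\}+\sum_{k<K}M_k\{F(\tilde p_{k+1})-F(\tilde p_k)\}. \tag{8}
$$

By (6), the first sum is at most $\kappa I/2$.

We claim that the $k$th term of the second sum is at most $\Lambda_k(H_k-H_{k+1})$. This is clear if $\tilde p_{k+1}=\tilde p_k$. Suppose that $\tilde p_{k+1}>\tilde p_k$. If $\tilde p_{k+1}=1$, then $M_k\le0$ by (7) and the claim holds. Otherwise, $F'\le\tilde R_{A,k+1}/\tilde R_{B,k+1}$ on $[\tilde p_k,\tilde p_{k+1}]$, so (7) bounds the term by

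$$
\Lambda_k\tilde R_{A,k+1}(\tilde p_{k+1}-\tilde p_k)\le\Lambda_k\big\{\tilde R_{Ak}(1-\tilde p_k)-\tilde R_{A,k+1}(1-\tilde p_{k+1})\big\}=\Lambda_k(H_k-H_{k+1}).
$$

The case $\tilde p_{k+1}<\tilde p_k$ follows by exchanging $A$ and $B$, which leaves the term unchanged.

Another summation by parts and (6) now give

$$
\sum_{k<K}\Lambda_k(H_k-H_{k+1})\le\sum_kG_k\lambda_kH_k\le\kappa I .
$$

Thus (8) implies $(2\log2-1)D\le3\kappa I/2$. The lemma follows because $2\log2-1>3/8$. ∎

### A.3 Proof of part (a)

By (5) and Lemma 2, every split satisfies

$$
\|\Psi^A\|_2\le\sqrt{34}\,\kappa I,\qquad \|\Psi^A\|_1\le10\kappa I. \tag{9}
$$

Put $I_{ab}=\sum_kd_kp_{ak}p_{bk}$. The second equation of (3) becomes $\sum_bI_{ab}(\alpha_a-\alpha_b)=c_a$.

Order the groups by decreasing $\alpha$. For $j=1,\dots,J$, let $A_j$ consist of the first $j$ groups, and let $\omega_j\ge0$ be the gap between the $j$th and $(j+1)$th values of $\alpha$. The split defined by $A_j$ has information $I(A_j)=\sum_{a\in A_j,\,b\notin A_j}I_{ab}$. Summing the equations over $a\in A_j$ gives

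$$
\omega_jI(A_j)\le\sum_{a\in A_j,\,b\notin A_j}I_{ab}(\alpha_a-\alpha_b)=\sum_{a\in A_j}c_a\le1 .
$$

Up to an additive constant, $\alpha_a=\sum_j\omega_j\mathbf 1\{a\in A_j\}$. Hence $g=\sum_{j=1}^J\omega_j\Psi^{A_j}$ by (3). The triangle inequality and (9) give $\|g\|_2\le\sqrt{34}\,\kappa J\le 6\kappa J$ and $\|g\|_1\le10\kappa J$. ∎

### A.4 Proof of part (b)

Assume $\Delta<\infty$, and let $N_a=\sum_kd_{ak}$, which is positive by (C). The matrices with entries $P_{ka}=p_{ak}$ and $Q_{ak}=d_kp_{ak}/N_a$ are row stochastic, the latter by (1).

For any two rows of either matrix, the largest entrywise ratio is at most $\Delta$ times the smallest. The odds that the two rows assign to a set of columns therefore differ by a factor of at most $\Delta$. The corresponding probabilities then differ by at most

$$
\chi=\frac{\sqrt\Delta-1}{\sqrt\Delta+1},
$$

so the two rows are within $2\chi$ of each other in $\ell_1$.

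Any row vector $x$ with zero sum is $\|x\|_1/2$ times a convex combination of differences of two coordinate vectors. It follows that multiplying such a vector by $P$ or $Q$ multiplies its $\ell_1$ norm by at most $\chi$.

Shift $\alpha$ so that the numbers $x_a=N_a\alpha_a$ sum to zero, and put $y_k=d_kv_k$. The definition of $v_k$ and (3) give $y=xQ$ and $x=c+yP$. Thus $y$ also has zero sum, $\|y\|_1\le\chi\|x\|_1$, and $\|x\|_1\le2+\chi\|y\|_1$. Adding these inequalities yields

$$
\|x\|_1+\|y\|_1\le\frac2{1-\chi}=1+\sqrt\Delta . \tag{10}
$$

By (3), $g=\sum_ax_a\phi_a-\sum_ky_k\psi_k$, where $\phi_a,\psi_k\in\mathbb R^n$ have entries

$$
\phi_{ai}=\mathbf 1\{Z_i=a\}\sum_km_{ik}/N_a,\qquad\psi_{ki}=m_{ik}/d_k .
$$

Each of these vectors is a difference of two probability vectors. So (10) gives $\|g\|_1\le2(1+\sqrt\Delta)$.

For the Euclidean norm, note that a difference of two nonnegative vectors, each of total mass at most one, has squared norm at most 2. The $\phi_a$ have disjoint supports, so $\|\phi_a-\phi_b\|_2\le2$.

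Next write $\psi_k=\zeta_k-\eta_k$. Here $\zeta_k$ is a probability vector on the units with an event at $t_k$, and $\eta_{ki}=w_ir_{Z_i}\mathbf 1\{U_i\ge t_k\}/R_k$. Let $k<l$. Then

$$
\psi_{ki}-\psi_{li}=\begin{cases}\zeta_{ki}-\eta_{ki},&U_i<t_l,\\ (1-R_l/R_k)\eta_{li}-\zeta_{li},&U_i\ge t_l.\end{cases}
$$

Since $R_l\le R_k$, each of the two pieces has squared norm at most 2. Hence $\|\psi_k-\psi_l\|_2\le2$.

Decomposing $x$ and $y$ into differences of coordinate vectors gives $\|g\|_2\le\|x\|_1+\|y\|_1$, and (10) completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Setup and notation

Use the split $A=\{1\}$, $B=\{0\}$ of Section A.1. Then $p_k$ is the fitted share of group 1 at $t_k$, and $|g_i|=|E_i-C_i|/I$. If $D\le I$, the constants 2 and 4 come directly from (5). The proof shows that any excess of $D$ over $I$ is offset by cancellation between $E_i$ and $C_i$ and by the spreading of the $E_i$ over several units.

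Define

$$
V_0=\sum_kd_{0k}p_k(p_k-p_1)^+,\qquad V_1=\sum_kd_{1k}q_k(q_k-q_1)^+ .
$$

The two expressions for $D$ give

$$
D-I=\sum_kd_{0k}p_k(p_k-p_1)+\sum_kd_{1k}q_k(q_k-q_1)\le V_0+V_1 . \tag{11}
$$

Relabeling the groups exchanges $V_0$ and $V_1$ and leaves $D$, $I$, $E_i$ and $C_i$ unchanged. It therefore suffices to prove Lemmas 3 and 5 below for group 0. Write

$$
x_k=Y_{0k},\qquad y_k=r_1Y_{1k},\qquad b_k=d_{0k},\qquad\mu_k=b_kp_k .
$$

Then $R_k=x_k+y_k$, $\sum_k\mu_k=D$, and $y_k$ is nonincreasing. Complete follow-up gives $x_{k+1}=x_k-b_k$, which we also use to define $x_{K+1}\ge0$.

If $\mu_l=0$, then $p_{l+1}\le p_l$. If $\mu_l>0$, then $R_l-b_l\ge y_l>0$ and

$$
p_{l+1}\le \frac{y_l}{R_l-b_l}=p_l+\frac{\mu_l}{R_l-b_l}.
$$

From here on, sums over $l$ are restricted to indices with $\mu_l>0$. We obtain

$$
(p_k-p_1)^+\le\sum_{l<k}\frac{\mu_l}{R_l-b_l}. \tag{12}
$$

Also $\lambda_l\ge b_l/R_l$. By (4), a unit of group 0 with an event at $t_k$ therefore has

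$$
E_i=w_ip_k,\qquad C_i\ge w_i\sum_{l\le k}\mu_l/R_l . \tag{13}
$$

### B.2 Key inequalities for one group

**Lemma 3** (Cancellation). *For $a=0,1$, we have $\sum_{i:Z_i=a}\min(E_i,C_i)\ge V_a$.*

*Proof.* Let $S=\{k:\sum_{l\le k}\mu_l/R_l<p_k\}$ and $u_j=\sum_{k\in S,\,k\ge j}b_k$. By (13),

$$
\sum_{i:Z_i=0}\min(E_i,C_i)\ge\sum_l\mu_l\Big(\mathbf 1\{l\notin S\}+\frac{u_l}{R_l}\Big).
$$

To bound $V_0$, use $(p_k-p_1)^+\le p_k$ for $k\notin S$, and use $\mu_k\le b_k$ and (12) for $k\in S$. This gives

$$
V_0\le\sum_l\mu_l\Big(p_l\mathbf 1\{l\notin S\}+\frac{u_{l+1}}{R_l-b_l}\Big).
$$

Since $u_{l+1}\le x_{l+1}\le R_l-b_l$ and $b_l/R_l\le q_l$,

$$
\frac{u_{l+1}}{R_l-b_l}\le\frac{u_{l+1}+b_l}{R_l}\le\frac{u_l}{R_l}+q_l\mathbf 1\{l\notin S\}.
$$

The lemma follows from $p_l+q_l=1$. ∎

**Lemma 4** (An elementary inequality). *For $0<\theta\le1$ and $s\ge0$,*

$$
\frac{\theta(1-\theta)^2}{\theta+s}+(1+se^{-s})^2<2 .
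$$

*Proof.* We have

$$
\theta(1-\theta)^2=\tfrac{40}{343}+\tfrac5{49}\theta-(\theta-\tfrac27)^2(\tfrac{10}7-\theta)<\tfrac2{17}(1+\theta). \tag{14}
$$

For $s\ge1$, the first term in the lemma is therefore less than $2/17$. The second is at most $(1+1/e)^2<32/17$.

Now let $0\le s\le1$. The inequality $\theta(1-\theta)^2(15s+2)<2(\theta+s)$ is affine in $s$. It holds at $s=0$, and at $s=1$ by (14). So the first term is less than $2/(15s+2)$.

By convexity, $e^s\ge e^{13/15}(s+2/15)$. Moreover $e^{13/15}>2.37>2+1/e$. Hence

$$
(1+se^{-s})^2\le1+(2+1/e)se^{-s}\le1+\frac{15s}{15s+2}.
$$

The bounds on the two terms add to 2. ∎

**Lemma 5** (Positive residuals). *For $a=0,1$,*

$$
\sum_{i:Z_i=a}\{(E_i-C_i)^+\}^2<2D^2-(D+V_a)^2 .
$$

*Proof.* For each $l$ with $\mu_l>0$, put

$$
\theta_l=b_l/R_l=\mu_l/y_l,\qquad s_l=\sum_{k>l}\mu_k/y_l .
$$

Since $D\ge y_l(\theta_l+s_l)$, we have $\mu_l\le D\theta_l/(\theta_l+s_l)$. By (13), a unit of group 0 with an event at $t_l$ has $(E_i-C_i)^+\le w_ip_l(1-\theta_l)$. The units of group 0 not covered by this have $E_i=0$. Therefore

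$$
\sum_{i:Z_i=0}\{(E_i-C_i)^+\}^2\le\sum_l\mu_l^2(1-\theta_l)^2\le D\sum_l\mu_l\frac{\theta_l(1-\theta_l)^2}{\theta_l+s_l}. \tag{15}
$$

For $k>l$,

$$
\mu_k\le\frac{b_ky_l}{x_k+y_l}\le\int_{x_{k+1}}^{x_k}\frac{y_l}{x+y_l}\,dx .
$$

Summing over $k>l$ and using $x_{l+1}+y_l=R_l-b_l$ gives $s_l\le\log\{(R_l-b_l)/y_l\}$. By (12),

$$
V_0\le\sum_l\frac{\mu_l\,y_ls_l}{R_l-b_l}\le\sum_l\mu_ls_le^{-s_l}.
$$

The Cauchy–Schwarz inequality then yields

$$
(D+V_0)^2\le D\sum_l\mu_l(1+s_le^{-s_l})^2. \tag{16}
$$

Add (15) and (16), and apply Lemma 4 to each term. The total is less than $2D\sum_l\mu_l=2D^2$. ∎

### B.3 Completion of the proof

Let $V=V_0+V_1$, so that $D-I-V\le0$ by (11). Since $|E_i-C_i|=E_i+C_i-2\min(E_i,C_i)$, Lemma 3 gives

$$
I\,L_1\le2D+2I-2V\le4I .
$$

Lemma 3 also gives $0\le\sum_{i:Z_i=a}(C_i-E_i)^+\le I-V_a$. Combining this with Lemma 5,

$$
\begin{aligned}
I^2\hat\sigma_1^2&<\sum_{a=0}^1\big\{2D^2-(D+V_a)^2+(I-V_a)^2\big\}\\
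&=4I^2+2(D+I)(D-I-V)\le4I^2 .
\end{aligned}
$$

Sharpness was shown in Section 3.1. ∎

## Appendix C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By the chain rule, the derivative of the Cox score with respect to $\gamma'$ is $\sum_j\Psi_j\dot\ell_j'$. The stacked sandwich estimator is therefore $\mathbf A^{-1}(\sum_i\Phi_i\Phi_i')(\mathbf A^{-1})'$, where

$$
\Phi_i=\begin{pmatrix}\Psi_i\\ \pi_i\end{pmatrix},\qquad\mathbf A=\begin{pmatrix}\mathcal I&-\sum_j\Psi_j\dot\ell_j'\\0&\mathcal H\end{pmatrix}.
$$

Inverting the block triangular matrix shows that $\hat\sigma_z^{\rm st}=\|g^{\rm st}\|_2$, where

$$
g^{\rm st}=g+\sum_jg_j\,\Pi\mathcal H^{-1}\dot\ell_j
$$

and $\Pi$ is the matrix with rows $\pi_i'$. Each vector $\Pi\mathcal H^{-1}\dot\ell_j$ has Euclidean norm at most $\nu$, which proves the first claim.

For IPW, $\dot\ell_j=-\pi_j$, so $g^{\rm st}=g-\Pi\mathcal H^{-1}\Pi'g$. Under the stated condition, the symmetric matrix $\Pi\mathcal H^{-1}\Pi'$ has its eigenvalues in $[0,2]$. Hence $\|g^{\rm st}\|_2\le\|g\|_2$. ∎

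*Proof of Proposition 2.* Let $Y_{zk}$ refer to the original data, and put $\beta_z=\tau_z-\log W$ for $z\ge1$. In the enlarged data,

$$
p_{zk}=\frac{e^{\beta_z}Y_{zk}}{1+Y_{0k}/W+\sum_{a\ge1}e^{\beta_a}Y_{ak}},\qquad z\ge1 .
$$

The equations (1) for $z\ge1$ are thus smooth in $\beta$, $1/W$ and the original log weights, including at $1/W=0$. At that point they are the original equations with every $Y_{0k}$ replaced by 1. The argument at the start of Section A.1 applies to this limiting system, and gives a unique solution with nonsingular Jacobian.

By the implicit function theorem, $\hat\tau_z=\log W+\beta_z(1/W,\log w)$ for a function $\beta_z$ that is smooth near $1/W=0$. So $\hat\tau_z-\log W$ converges and $\partial\hat\tau_z/\partial\log W\to1$. All other derivatives in (2) converge to finite limits, and hence so does $\hat\sigma_z$. ∎
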